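# How far can simultaneous tests for many functional means be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-$L^2$ bootstrap test of Decker, Kong and Volgushev compares the means of $K$ functional channels under family-wise error control, with a threshold that adapts to their dependence. We ask how much any other procedure can gain at a given dependence structure. We take Gaussian data with unrestricted means, let the competitor know the covariance, and compare the signal sizes above which all channels are detected simultaneously. Under the regularity conditions of that paper and on sufficiently fine grids, the gain is at most of order $\log\log K$, for every covariance. An example satisfying all of its conditions gains a factor of order at least $\log\log K/\log\log\log K$. This unbounded gain is a functional phenomenon. For scalar channels, the gain is asymptotically at most $2$ when the sample size and the standardized threshold diverge, and $2$ is attained.

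## 1 Introduction

In brain imaging, environmental monitoring and finance, each observational unit often contributes many curves, which we call channels. A basic task is to identify the channels whose mean differs between two conditions, while keeping the probability of any false claim small.

Decker, Kong and Volgushev (2025), henceforth DKV, reject every channel whose sample mean exceeds a common bootstrap threshold in $L^2$ norm. They prove asymptotic control of the family-wise error rate under arbitrary dependence between channels. Their power bound is governed by a quantile of the largest Gaussian noise norm, so it improves on Bonferroni's correction when the dependence is strong. Bücher and Decker (2026, Theorem 3.3) give a guarantee of this type for detecting many channels at once in a change-point model. These guarantees are upper bounds. They leave open whether another procedure could make better use of the same dependence.

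The published optimality results that we know restrict either the dependence or the competitor. Lehmann, Romano and Shaffer (2005) consider monotone procedures. Meinshausen, Maathuis and Bühlmann (2011) compare with single-step procedures under block dependence and sparsity. Gao and Stoev (2020) find the recovery boundary of thresholding rules for errors whose maxima behave as under independence. Fromont, Lerasle and Reynaud-Bouret (2016) introduced the minimax criterion used below and evaluated it for independent Gaussian noise. For global detection, Hall and Jin (2010) show that correlation can be exploited to gain power.

This paper gives lower bounds that hold for each Gaussian covariance separately and against all procedures. Let $w$ be the expected maximum of the $K$ noise norms. For large $n$ and $w$, the DKV test needs a signal size between about $w$ and $2w$ to detect all channels. We prove the following.

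- Under the DKV conditions and on fine enough grids, every valid procedure needs a signal of order $w/\log\log K$.
- For one covariance satisfying those conditions, a signal of order $w\log\log\log K/\log\log K$ suffices. The DKV test is therefore not optimal up to a constant.
- If each channel has noise of bounded rank, every valid procedure needs $(1-o(1))w$ as $w$ grows relative to the noise level. The constant $1$ cannot be raised.

The first two statements differ by a factor $\log\log\log K$, which we do not remove.

Section 2 sets up the comparison and Section 3 states the results. All proofs are in the supplement.

## 2 Motivation and methodology

### 2.1 Motivation

A channel with mean zero displays its own noise. If the channels are dependent, it also displays part of the noise of the others. A procedure that locates such channels could subtract this noise and then use a lower threshold.

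Lower bounds for simultaneous confidence sets, such as those in arXiv:2612.47154, do not exclude this. A confidence set must cover every mean, whereas a test need only protect the means that are exactly zero. The distinction matters most for curves, since a vanishing mean function imposes many constraints at once.

### 2.2 The test and its benchmark

We observe the paired differences $f_i^k=\mu^k+\tilde f_i^k$, $i\le n$, $k\le K$, at the points $\ell/T$, $\ell\le T$. The vectors $(\tilde f_i^1,\dots,\tilde f_i^K)$ are i.i.d., centered and Gaussian. We regard a sampled curve as an element of $\mathbb H=\mathbb R^T$ with $\|x\|^2=T^{-1}\sum_\ell x_\ell^2$. Then
$$
Y_k:=n^{-1/2}\sum_{i=1}^n f_i^k=\theta_k+G_k,\qquad \theta_k=\sqrt n\,\mu^k,\qquad (G_1,\dots,G_K)\sim N(0,\Sigma).
$$
As in DKV, the mean functions are only required to be continuous. Hence $\theta$ ranges over all of $\mathbb H^K$, and we identify the $k$th null hypothesis with $\theta_k=0$.

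The DKV test draws $N$ bootstrap copies of
$$
M^*=\max_k\Big\|n^{-1/2}\sum_{i=1}^n e_i(f_i^k-\bar f^k)\Big\|,\qquad e_i\ \text{i.i.d. } N(0,1).
$$
It rejects the set $R_B=\{k:\|Y_k\|>\hat c\}$, where $\hat c$ is their empirical $(1-\gamma)$-quantile.

Fix $\gamma,\eta>0$ with $\gamma+\eta<1$. A *procedure* is a possibly randomized rule that selects a set $R$ of channels, and it may depend on $\Sigma$. It is *valid* if $P_\theta(\theta_k=0\text{ for some }k\in R)\le\gamma$ for every $\theta$. Following Fromont et al. (2016), define
$$
\rho(R)=\inf\Big\{\rho>0:\ P_\theta\big(k\in R\text{ for all $k$ with }\|\theta_k\|\ge\rho\big)\ge1-\eta\ \text{ for all }\theta\Big\},
$$
$$
\rho^*(\Sigma)=\inf_{R\text{ valid}}\rho(R).
$$
The ratio $\rho(R_B)/\rho^*(\Sigma)$ is the gain available over the DKV test at the covariance $\Sigma$.

**Remark 1 (Scope of the benchmark).** A lower bound on $\rho^*(\Sigma)$ applies to every procedure that is valid in a larger model containing this Gaussian one. Since $\gamma$ is arbitrary, it also covers procedures of approximate level. The criterion asks that *all* large channels be found, and it assumes no sparsity. Theorem 2 of DKV concerns one given channel. Remark 4 shows that our lower bounds cannot hold for that weaker goal.

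## 3 Theoretical guarantees

*Notation.* Let $\Sigma_k$ be the covariance operator of $G_k$ on $\mathbb H$, and put
$$
w=\mathbb E\max_k\|G_k\|,\qquad \sigma^2=\max_k\lambda_{\max}(\Sigma_k),\qquad \tau^2=\max_k\operatorname{Tr}\Sigma_k,\qquad r=\max_k\operatorname{rank}\Sigma_k .
$$
We assume $\sigma>0$. Constants $c,C,C_1,\dots$ are positive and depend only on $\gamma$ and $\eta$. By Gaussian concentration, the quantity $\sqrt{q_G(1-\gamma)}$ of DKV lies within $C\sigma$ of $w$.

Let $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$ be the Karhunen–Loève eigenvalues of $\tilde f^k$. For Gaussian curves, the DKV conditions take the following form.

**Assumption 1.**

- (A1) $\operatorname{Var}(\tilde f^k(s)-\tilde f^k(t))\le C_H^2|s-t|^{2q}$ for all $k,s,t$ and some $q\in(0,1]$.
- (A2) $\lambda_{k,j}\le C_\phi^2j^{-2\alpha}$ for all $k,j$ and some $\alpha>1/2$.
- (A3) $\max_k\lambda_{k,1}\ge v_->0$.
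- (A4) $\lambda_{k,j}\ge c_\phi j^{-\beta}$ for all $k,j$ and some $c_\phi>0$, $\beta>\alpha$.

We first record what the DKV test achieves.

**Proposition 1.** *For every $\Sigma$, $n\ge2$ and $N\ge1$,*
$$
w-C(\tau+w/\sqrt n)\le\rho(R_B)\le2w+C(\sigma+w/\sqrt n).
$$
*If $r=1$, then $|\rho(R_B)-2w|\le C(\sigma+w/\sqrt n)$.*

The next two theorems bound the gain for functional data from both sides.

**Theorem 1 (Lower bound at every covariance).** *For every $\Sigma$ and $K\ge16$,*
$$
\rho^*(\Sigma)\ge c\sigma\qquad\text{and}\qquad w\le C\,(\rho^*(\Sigma)+\tau)\log\log K .
$$

**Theorem 2 (An unbounded gain).** *For every sufficiently large $K$ there are an integer $T_K=K^{o(1)}$ and Gaussian curves $\tilde f^1,\dots,\tilde f^K$ with the following properties. All channels have the same law. Conditions (A1)–(A4) hold with $q=1$, $\alpha=2$, $\beta=4$ and absolute constants. For every $T\ge T_K$,*
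$$
\rho^*(\Sigma)\le C\,w\,\frac{\log\log\log K}{\log\log K}.
$$

**Corollary 1.** *Suppose the curves are Gaussian and satisfy (A1)–(A3). There are $T_0$ and $C'$, depending only on $\gamma$, $\eta$ and the constants in these conditions, such that*
$$
\rho(R_B)/\rho^*(\Sigma)\le C'\log\log K\qquad\text{for all }T\ge T_0,\ K\ge16,\ n\ge2.
$$
*In the example of Theorem 2, the ratio is at least $c\log\log K/\log\log\log K$ when $K,n\ge C$ and $T\ge T_K$.*

The loss in Theorem 1 disappears when each channel has noise of low rank. The dependence between channels remains unrestricted.

**Theorem 3 (Channels of low rank).** *For every $\Sigma$,*
$$
\rho^*(\Sigma)\ge w-C\sigma\sqrt{r\log(2+w/\sigma)} .
$$
*If $r=1$, then $w-C\sigma\le\rho^*(\Sigma)\le2w+C\sigma$.*

The case $r=1$ includes the two-sided testing of $K$ normal means with an arbitrary covariance matrix. Both leading constants are sharp.

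**Theorem 4 (Sharpness for scalar channels).** *Let $T=1$ and $K\to\infty$.*

*(a) There are correlation matrices $\Sigma$ with $w\sim\sqrt{2\log K}$ and $\rho^*(\Sigma)\sim w$.*

*(b) For $\Sigma=I_K$ one has $\rho^*(\Sigma)\sim2w$.*

Part (b) is the classical boundary for exact support recovery and is included for comparison. Proposition 1 and Theorems 3 and 4 show that, for scalar channels, the largest possible gain tends to exactly $2$ as $n$ and $w/\sigma$ tend to infinity.

**Remark 2 (The improved procedures).** The tests behind Theorems 2 and 4(a) use knowledge of $\Sigma$ and very strong dependence between channels. They mark the limit of what a lower bound can assert. We do not propose them for practical use.

We now describe the ideas of the proofs. Both lower bounds use means that look like a realization of the noise, offset so that one channel is exactly null. For Theorem 3 the hidden realization is Gaussian, and the null channel is placed where it is largest. Gaussian concentration then gives two nearly opposite explanations of the same data, and no rejection set is correct for both.

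A functional channel may determine the whole noise vector, so at most $K$ explanations contain a null channel. Theorem 1 selects these explanations at a single scale, using the local packing argument of Yang and Barron (1999).

Theorem 2 shows that one cannot always combine the scales. Its covariance is built on a tree, a standard way to separate Sudakov's bound from the expected supremum (Talagrand, 2014). The new point is that an error at a fine level is found by a chi-square test well below the size at which it can be estimated. This uses the familiar $d^{1/4}$ detection rate in dimension $d$ (Ingster and Suslina, 2003). Finding that error identifies a node of the tree, and the noise at all coarser levels can then be removed.

## Supplementary Material

### S.1 Notation and standard facts

Put $L=\log K$, $\kappa=1-\gamma-\eta$ and $M=\max_k\|G_k\|$. Write $G_k=B_kZ$, where $Z\sim N(0,I_D)$ and the maps $B_k:\mathbb R^D\to\mathbb H$ are linear with norm at most $\sigma$. Euclidean norms are denoted by $|\cdot|$. Let $\mathcal N(A,\varepsilon)$ be the largest size of a subset of $A$ whose pairwise distances exceed $\varepsilon$.

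The residuals $f_i^k-\bar f^k$ are independent of $Y$, and their law does not involve $\theta$. Thus every procedure is a function of $Y$ and an independent random element $U$.

A rejection set is *correct for $\theta$ at radius $\rho$* if it contains no $k$ with $\theta_k=0$ and every $k$ with $\|\theta_k\|\ge\rho$. A valid procedure $R$ is correct with probability at least $\kappa$ at each radius $\rho>\rho(R)$. Conversely, $\rho^*\le\rho$ if some procedure is correct at radius $\rho$ with probability at least $1-\min(\gamma,\eta)$ for every $\theta$.

Both lower bounds fix vectors $m_1,\dots,m_K\in\mathbb R^D$ and use the means
$$
\theta_k(h)=B_k(h-m_k),\qquad h\in\mathbb R^D. \tag{1}
$$
Under $\theta(h)$ we have $Y_k=B_k(y-m_k)$ with $y=h+Z$. The procedure is then a function $R(y,U)$ that does not depend on $h$.

We use the following facts. For (F1), (F3) and (F5), see Boucheron et al. (2013) and Ledoux and Talagrand (1991).

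**(F1)** If $F$ is $\sigma$-Lipschitz, then $\operatorname{Var}F(Z)\le\sigma^2$, and each of $\pm(F(Z)-\mathbb EF(Z))$ exceeds $\sigma s$ with probability at most $e^{-s^2/2}$. Also, $w\le\tau+\sigma\sqrt{2L}$.

**(F2)** $P((a+Z,U)\in A)^2\le e^{|a-b|^2}P((b+Z,U)\in A)$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio.

**(F3)** The inequalities of Sudakov and Dudley state that
$$
c\,\sup_\varepsilon\varepsilon\sqrt{\log\mathcal N(A,\varepsilon)}\le\mathbb E\sup_{u\in A}\langle u,Z\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(A,\varepsilon)}\,d\varepsilon .
$$

**(F4)** If $A$ is convex and $P(Z\in A)>0$, then $\operatorname{Cov}(Z\mid Z\in A)\preceq I$ (Brascamp and Lieb, 1976).

**(F5)** $P(|\chi_d^2-d|\ge x)\le2\exp(-c\min(x^2/d,x))$.

When $r=1$, write $G_k=g_kv_k$ with unit vectors $v_k$. The variables $\max_kg_k$ and $\max_k(-g_k)$ have the same mean, each has variance at most $\sigma^2$, and $M$ is the larger of the two. Hence
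$$
w-2\sigma\le\mathbb E\max_kg_k\le w. \tag{2}
$$

### S.2 Proofs

#### S.2.1 Proof of Proposition 1

Conditioning on the multipliers shows that $M^*$ has the law of $(\chi^2_{n-1}/n)^{1/2}M$, with independent factors. Thus $\mathbb E|M^*-w|\le\sigma+Cw/\sqrt n$.

At least $\gamma N$ bootstrap draws are at least $\hat c$, and at least $(1-\gamma)N$ are at most $\hat c$. Markov's inequality therefore gives
$$
P(|\hat c-w|>x)\le\frac{P(|M^*-w|>x)}{\min(\gamma,1-\gamma)}.
$$
Let $\Delta=C_1(\sigma+w/\sqrt n)$ with $C_1$ large. With probability exceeding $\max(\eta,1-\eta)$, we have
$$
|\hat c-w|\le\Delta,\qquad M\le w+\Delta,\qquad \|G_1\|<C_1\tau,
$$
and, if $r=1$, also $|\min_kg_k+w|\le\Delta$ by (2).

On this event every channel with $\|\theta_k\|>2w+2\Delta$ is rejected. Channel $1$ is missed if $\|\theta_1\|\le w-\Delta-C_1\tau$. This proves the first assertion.

Let $r=1$ and $w>4\Delta$, and take $\theta_k=(2w-3\Delta)v_k$ for all $k$. The channel minimizing $g_k$ has $\|Y_k\|\le w-2\Delta<\hat c$, so it is missed. If $w\le4\Delta$, the bound $\rho(R_B)\ge2w-8\Delta$ is trivial. $\square$

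#### S.2.2 Proof of Theorem 1 and Corollary 1

Choose $k$ and a unit vector $z$ with $\|B_kz\|=\sigma$. Use (1) with all $m_l=0$. The laws of $y$ under $h=0$ and $h=\kappa z/2$ are within $\kappa/2$ in total variation. Under the second law, a valid procedure therefore rejects $k$ with probability at most $\gamma+\kappa/2<1-\eta$. Hence $\rho^*\ge\kappa\sigma/2$.

For the second inequality, let
$$
\mathcal E_k=\{B_k^*v:\|v\|\le1\},\qquad \mathcal E=\bigcup_k\mathcal E_k,\qquad S=\sup_\varepsilon\varepsilon\sqrt{\log\mathcal N(\mathcal E,\varepsilon)} .
$$
Then $M=\sup_{u\in\mathcal E}\langle u,Z\rangle$, and $S$ is finite by (F3).

**Step 1: bounding $w$ by $S$.** Split $B_k=B_k'+B_k''$ according to whether the singular values exceed $\varepsilon_0=\tau/\sqrt L$. By (F1), $\mathbb E\max_k\|B_k''Z\|\le3\tau$.

The rank of $B_k'$ is at most $L$, so the unit ball of its range has a $1/2$-net with at most $5^L$ points. The images of these nets under the $B_k^*$ form a set $\mathcal F\subset\mathcal E$ with $\log|\mathcal F|\le3L$ and $\max_k\|B_k'Z\|\le2\max_{u\in\mathcal F}\langle u,Z\rangle$. Dudley's inequality gives
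$$
w\le3\tau+C\Big(\varepsilon_0\sqrt{3L}+\int_{\varepsilon_0}^{2\tau}\frac S\varepsilon\,d\varepsilon\Big)\le C(\tau+S\log\log K).
$$
It remains to prove $\rho^*\ge cS$ when $S\ge C_0\tau$, where $C_0$ is large.

**Step 2: a local packing in distinct channels.** Choose $\varepsilon$ such that $H=\log\mathcal N(\mathcal E,\varepsilon)$ satisfies $\varepsilon^2H\ge S^2/2$. Since $H>0$, we have $\varepsilon\le2\tau$ and therefore $H\ge C_0^2/8$. The definition of $S$ and Sudakov's inequality give
$$
\log\mathcal N(\mathcal E,4\varepsilon)\le\frac{S^2}{16\varepsilon^2}\le\frac H8,\qquad \log\mathcal N(\mathcal E_k,\varepsilon)\le\frac{C\tau^2}{\varepsilon^2}\le\frac H8 .
$$
Some ball of radius $4\varepsilon$, with center $u_*$, thus contains at least $e^{7H/8}$ points of a largest $\varepsilon$-separated set. Each $\mathcal E_k$ contains at most $e^{H/8}$ of them. We obtain a set $I$ of at least $e^{3H/4}$ channels and vectors $u_k\in\mathcal E_k$, $k\in I$, with
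$$
|u_k-u_*|\le4\varepsilon,\qquad |u_j-u_k|>\varepsilon\quad(j\ne k).
$$

**Step 3: incompatible means.** Put $t=\sqrt H/(8\varepsilon)$. Use (1) with $m_k=tu_k$ for $k\in I$ and $m_k=0$ otherwise, and let $\theta^j=\theta(tu_j)$ for $j\in I$. Then $\theta^j_j=0$. Since $u_k\in\mathcal E_k$, we have $\|\theta_k^j\|\ge t\langle u_k,u_k-u_j\rangle$. Therefore
$$
\|\theta_k^j\|+\|\theta_j^k\|\ge t|u_j-u_k|^2>t\varepsilon^2\qquad(j\ne k\text{ in }I). \tag{3}
$$

Suppose $R$ is valid and $\rho(R)<t\varepsilon^2/2$. Let $A_j$ be the set of $(y,U)$ for which $R$ is correct for $\theta^j$ at radius $t\varepsilon^2/2$. On $A_j\cap A_k$, neither $j$ nor $k$ is rejected, which contradicts (3). So the sets $A_j$ are disjoint. By (F2),
$$
1\ge\sum_{j\in I}P\big((tu_*+Z,U)\in A_j\big)\ge e^{3H/4}\kappa^2e^{-16t^2\varepsilon^2}=\kappa^2e^{H/2}.
$$
This is false for large $C_0$. Hence $\rho^*\ge t\varepsilon^2/2=\varepsilon\sqrt H/16\ge cS$. $\square$

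**Proof of Corollary 1.** The norm of a sampled curve is the $L^2$ norm of its step-function interpolant. By (A1), this interpolant differs from $\tilde f^k$ by at most $C_HT^{-q}$ in root mean square. Thus
$$
\tau\le C_\phi\Big(\sum_jj^{-2\alpha}\Big)^{1/2}+C_H,\qquad \sigma\ge\sqrt{v_-}-C_HT^{-q}.
$$
For $T\ge T_0$, the ratio $\tau/\sigma$ is bounded, and Theorem 1 gives $w\le C'\rho^*\log\log K$. Proposition 1 and $\sigma\le\sqrt{\pi/2}\,w$ give $\rho(R_B)\le Cw$.

In the example of Theorem 2, $\tau$ is bounded and $w\to\infty$ by (5) below. Proposition 1 then gives $\rho(R_B)\ge w/2$ for large $K$ and $n$. $\square$

#### S.2.3 Proof of Theorem 2

**Step 1: the tree.** Let $m$ be the largest integer such that $2^{H_1+\dots+H_m}\le K$, where $H_i=m^{4i}$ for $0\le i\le m$. Then
$$
\log L\asymp m\log m,\qquad m\asymp\frac{\log\log K}{\log\log\log K}. \tag{4}
$$
For each $1\le i\le m$ and each string $x=(s_1,\dots,s_{i-1})$ with $s_l\in\{-1,1\}^{H_l}$, take a copy $V_x$ of $\mathbb R^{H_i}$. We call it a *block of level $i$*. There are at most $4^{H_{i-1}}$ blocks of level $i$.

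Let $\mathbb R^D$ be the orthogonal sum of the first coordinate axis, spanned by the unit vector $u_0$, and all the blocks. Then $D=K^{o(1)}$. Write $P_x$ for the projection onto $V_x$.

Put $a=(\sum_{i=1}^mH_i^{-1})^{-1/2}$, so that $a\asymp m^2$. A full string $(s_1,\dots,s_m)$ defines a unit vector whose level-$i$ component is $as_i/H_i$, placed in $V_{(s_1,\dots,s_{i-1})}$. These $m$ blocks form its *path*. List all these vectors as $u_1,\dots,u_K$, with repetitions if necessary. The level-$i$ component of $u_k$ is denoted by $u_{k,i}$, and $|u_{k,i}|=a/\sqrt{H_i}$.

**Step 2: the curves.** Let $O_kz=z-\langle u_0-u_k,z\rangle(u_0-u_k)$ be the reflection that exchanges $u_0$ and $u_k$. With $Z\sim N(0,I_D)$ and further independent standard normals $\xi_j$, define
$$
\tilde f^k(t)=\sqrt2\sum_{j\le D}j^{-2}(O_kZ)_j\cos(2\pi jt)+\sqrt2\sum_{j>D}j^{-2}\xi_j\sin(2\pi jt).
$$
All channels have the same law, with $\lambda_{k,j}=j^{-4}$. Condition (A1) holds with $q=1$ because $\sum_jj^{-2}<\infty$, and (A2)–(A4) are immediate.

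Let $T\ge T_K=2D+1$. On the grid, the $D$ cosines are orthonormal and orthogonal to all the sines. Let $\Pi$ be the projection onto their span, which we identify with $\mathbb R^D$, and let $W=\operatorname{diag}(j^{-2})_{j\le D}$. From the data we can compute
$$
y_k:=O_kW^{-1}\Pi Y_k=h_k+Z,\qquad (I-\Pi)Y_k=(I-\Pi)\theta_k+\zeta .
$$
Here $h_k=O_kW^{-1}\Pi\theta_k$, and $\zeta$ is common to all channels, with $\mathbb E\|\zeta\|^2\le C$.

The first cosine coefficient of $G_k$ is $\langle u_k,Z\rangle$. Choose $s_1,s_2,\dots$ in turn as the sign vector of $Z$ in the block reached so far. That block is independent of the earlier ones, so
$$
w\ge\mathbb E\max_k\langle u_k,Z\rangle\ge\sqrt{2/\pi}\;am. \tag{5}
$$
The formula for $O_k$ and the inequality $|\langle u_0,h_k\rangle|\le|Wh_k|$ give
$$
\|\theta_k\|\le\|(I-\Pi)\theta_k\|+3|Wh_k|+2|\langle u_k,h_k\rangle|. \tag{6}
$$

By (4) and (5), it suffices to show $\rho^*\le Ca$. Call a channel *small* if $|h_k|\le1$ and $\|(I-\Pi)\theta_k\|\le1$. Null channels are small. We construct a test that, on an event of probability at least $1-\min(\gamma,\eta)$, rejects no small channel and every channel with $\|\theta_k\|\ge Ca$. The event is the intersection of those listed below. Their failure probabilities are made small, uniformly in $\theta$, by taking $C_1$ and $C_3$ large.

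**Step 3: a pilot channel.** Work on the event $|WZ|\le C_1$, $\|\zeta\|\le C_1$. Reject $k$ if $|Wy_k|$ or $\|(I-\Pi)Y_k\|$ exceeds $C_1+1$. This rejects no small channel, and it bounds the first two terms of (6) by a constant for every surviving channel.

Draw independent $\omega_1,\omega_2,\omega_3\sim N(0,I_D)$ with average $\bar\omega$, and put
$$
y_k^{(l)}=y_k+\sqrt3(\omega_l-\bar\omega)=h_k+Z^{(l)},\qquad l=1,2,3.
$$
The vectors $Z^{(l)}$ are independent with law $N(0,3I_D)$. Let $\hat k$ minimize $|y_k^{(1)}|$, and write $\hat h=h_{\hat k}$.

By a union bound, we may assume $|\langle h_k,Z^{(1)}\rangle|\le C_1\sqrt L\,|h_k|$ for all $k$. If a small channel exists, comparison with it yields
$$
|\hat h|^2-2C_1\sqrt L\,|\hat h|\le1+2C_1\sqrt L,\qquad\text{hence}\qquad|\hat h|\le3C_1\sqrt L. \tag{7}
$$
The differences $h_k-\hat h=y_k-y_{\hat k}$ are observed exactly. It remains to estimate all the numbers $\langle u_k,\hat h\rangle$ within $Ca$.

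**Step 4: active blocks.** Put $\Delta_i=\sqrt{H_iH_{i-1}}=H_i/m^2$. Condition on $Z^{(1)}$. For a given block $x$ of level $i$, the inequalities
$$
\big||P_xZ^{(2)}|^2-3H_i\big|\le C_1\Delta_i,\qquad |\langle P_x\hat h,Z^{(2)}\rangle|\le C_1\sqrt{H_{i-1}}\,|P_x\hat h|
$$
fail with probability at most $4e^{-cC_1H_{i-1}}$, by (F5) and (F1). Summing over the blocks and levels, we may assume that they hold for all blocks.

Let $Q_x=|P_xy_{\hat k}^{(2)}|^2-3H_i$ and $C_2=C_1+2C_1^2$. Since $H_{i-1}\le\Delta_i$,
$$
\big|Q_x-|P_x\hat h|^2\big|\le\tfrac12|P_x\hat h|^2+C_2\Delta_i .
$$
Call $x$ *active* if $Q_x>3C_2\Delta_i$. Then
$$
x\text{ active}\ \Rightarrow\ |P_x\hat h|^2\ge1,\qquad x\text{ inactive}\ \Rightarrow\ |P_x\hat h|^2\le8C_2H_i/m^2. \tag{8}
$$
If more than $9C_1^2L$ blocks are active, reject all channels. By (7) and (8), this happens only when no channel is small. From now on, at most $9C_1^2L$ blocks are active.

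**Step 5: estimation along a path.** A block $x$ of level $i$ determines the vector $u_x=u_{k,1}+\dots+u_{k,i-1}$ for every $k$ whose path contains $x$, and $|u_x|\le1$. Condition on $Z^{(1)}$ and $Z^{(2)}$. Union bounds allow us to assume that
$$
|\langle u_x,Z^{(3)}\rangle|\le C_3\sqrt{\log L}\quad\text{for all active }x,
$$
$$
|P_xZ^{(3)}|\le C_3\sqrt{H_i}\quad\text{for all blocks $x$ of each level $i$}.
$$
Let $i(k)$ be the deepest level with an active block on the path of $k$, or $0$ if there is none. Define
$$
\hat t_k=\langle u_k,y_k-y_{\hat k}\rangle+\sum_{i\le i(k)}\langle u_{k,i},y^{(3)}_{\hat k}\rangle .
$$
Then
$$
\hat t_k-\langle u_k,h_k\rangle=\sum_{i<i(k)}\langle u_{k,i},Z^{(3)}\rangle+\langle u_{k,i(k)},Z^{(3)}\rangle-\sum_{i>i(k)}\langle u_{k,i},\hat h\rangle ,
$$
where the first two terms are absent if $i(k)=0$.

In absolute value, the first term is at most $C_3\sqrt{\log L}$, which is $O(a)$ by (4). The second is at most $C_3a$. By (8), each of the at most $m$ summands in the third is at most $\sqrt{8C_2}\,a/m$. The total error is thus at most $C_4a$, for all $k$ simultaneously.

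Finally, reject $k$ if $|\hat t_k|>C_4a+1$. No small channel is rejected, and every survivor has $|\langle u_k,h_k\rangle|\le2C_4a+1$. By (6) and Step 3, every survivor has $\|\theta_k\|\le Ca$. $\square$

**Remark 3 (Exact linear dependence is not needed).** Add to each channel an independent copy of $\varepsilon\tilde f^1$, and condition on these copies. For small enough $\varepsilon$, with probability as close to one as desired, every null channel stays small and every $\|\theta_k\|$ changes by at most $1$. The same test therefore works. By Jensen's inequality, $w$ does not decrease.

**Remark 4 (Power for one given channel).** Apply Step 2 with $u_1,\dots,u_K$ running through $\{-1,1\}^H/\sqrt H$, where $K=2^H$ and $D=H+1$. Then $w\ge\sqrt{2H/\pi}$. Reject $k$ if $|y_k|^2>D+C\sqrt D$ or $\|(I-\Pi)Y_k\|>C$. This test is valid because all null channels share the same two statistics. Since $|h_k|\ge\|\Pi\theta_k\|$, Chebyshev's inequality gives power $1-\eta$ at any given channel with $\|\theta_k\|\ge C_1(\log K)^{1/4}$. This is far below $w/\log\log K$.

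#### S.2.4 Proof of Theorem 3

The threshold $w+C\sigma$ gives a valid test with radius at most $2w+C\sigma$, by (F1). We prove the lower bounds.

**Step 1: one direction per channel.** We find unit vectors $v_k\in\mathbb H$ such that, with $u_k=B_k^*v_k$ and $F(x)=\max_k\langle u_k,x\rangle$,
$$
w_1:=\mathbb EF(Z)\ge w-C\sigma\sqrt{r\log(2+w/\sigma)}. \tag{9}
$$
For $r=1$, (2) already gives $w_1\ge w-2\sigma$.

In general, let $\delta=\min(1/2,\sigma/w)$ and $p=(\delta/3)^r$. The unit sphere in the range of $B_k$ has a $\delta$-net with at most $1/p$ points. Draw $v_k$ uniformly from this net, taking any unit vector if $B_k=0$. Given $Z$, we have $F(Z)\ge(1-\delta)M$ with probability at least $p$.

Also $P(M\ge w-2\sigma)\ge1/2$. Some fixed choice of the $v_k$ therefore satisfies $P(F(Z)\ge w-3\sigma)\ge p/2$. By (F1), $w_1\ge w-3\sigma-\sigma\sqrt{2\log(2/p)}$, which is (9).

It remains to prove $\rho^*\ge w_1-C\sigma\sqrt r$.

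**Step 2: a null channel at the maximizer.** Let $J(x)$ be the smallest index attaining $F(x)$. Each set $\{J=k\}$ is convex. Let $X\sim N(0,I_D)$ be independent of $(Z,U)$. Put $m_k=\mathbb E[X\mid J(X)=k]$, or $m_k=0$ if that event has probability zero. Let $P_k$ be the projection onto the range of $B_k^*$, and define
$$
h(x)=x-P_{J(x)}(x-m_{J(x)}).
$$
In the family (1), channel $J(x)$ is null under $\theta(h(x))$, because $B_kP_k=B_k$. By (F4), $\mathbb E|h(X)-X|^2\le r$.

Let $R$ be valid and $\rho>\rho(R)$. Say that $(y,U)$ *suits* $x$ if $R(y,U)$ is correct for $\theta(h(x))$ at radius $\rho$. For each $x$, the pair $(h(x)+Z,U)$ suits $x$ with probability at least $\kappa$. Markov's inequality and (F2) show that the event
$$
|h(X)-X|^2\le2r\quad\text{and}\quad(X+Z,U)\text{ suits }X \tag{10}
$$
has probability at least $2p_0$, where $p_0=\kappa^2e^{-2r}/4$.

Put $s=\sqrt{2\log(2/p_0)}$, so that $s\le C\sqrt r$. Each of the events $F(X)<w_1-\sigma s$ and $\langle u_{J(X)},Z\rangle>\sigma s$ has probability at most $p_0/2$. With probability at least $p_0$, we therefore have both (10) and
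$$
\langle u_{J(X)},X-Z\rangle\ge w_1-2\sigma s. \tag{11}
$$

**Step 3: two opposite explanations.** The vectors $y=X+Z$ and $\xi=(X-Z)/\sqrt2$ are independent, and $\xi$ is standard normal. By Fubini's theorem, we can fix $(y,U)$ such that the set $A$ of values of $\xi$ satisfying (10) and (11) has Gaussian measure at least $p_0$.

The distance to $A$ is $1$-Lipschitz and vanishes with probability at least $p_0$. By (F1), its mean is at most $s$, and it is at least $2s$ with probability at most $p_0/2$. Since $-A$ has measure at least $p_0$, there are $\xi,\xi'\in A$ with $|\xi+\xi'|\le2s$.

Put $x=y/2+\xi/\sqrt2$, $x'=y/2+\xi'/\sqrt2$ and $j=J(x)$. By (11),
$$
\langle u_j,x-x'\rangle=\sqrt2\langle u_j,\xi\rangle-\frac{\langle u_j,\xi+\xi'\rangle}{\sqrt2}\ge w_1-4\sigma s .
$$
Since $\theta_j(h(x))=0$, it follows from (10) that
$$
\|\theta_j(h(x'))\|=\|B_j(h(x)-h(x'))\|\ge w_1-4\sigma s-2\sigma\sqrt{2r}.
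$$
The pair $(y,U)$ suits $x$, so $j$ is not rejected. It also suits $x'$, so $\|\theta_j(h(x'))\|<\rho$. Hence $\rho>w_1-C\sigma\sqrt r$. $\square$

#### S.2.5 Proof of Theorem 4

**Part (b).** Let the $\theta_k$ be independent and uniform on $\{0,\rho\}$. No rule classifies all channels correctly with probability above $\Phi(\rho/2)^K$, where $\Phi$ is the standard normal distribution function. This tends to zero for $\rho=(2-\varepsilon)\sqrt{2L}$ and any fixed $\varepsilon>0$. Theorem 3 gives the matching upper bound.

**Part (a).** Let $d=\lceil L^{3/2}\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_K\in\mathbb R^d$ and put $u_k=g_k/|g_k|$. We can fix a realization in which the $Kd$ coordinates of the $g_k$ are algebraically independent over $\mathbb Q$ and
$$
|\langle u_k,u_l\rangle|\le\delta:=3L^{-1/4}\qquad(k\ne l).
$$
Let $G_k=\langle u_k,Z\rangle$. Slepian's comparison with equicorrelated variables gives $w\sim\sqrt{2L}$. By Theorem 3, it suffices to construct a test with radius $(1+o(1))\sqrt{2L}$.

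Put $s=\lceil L^3\rceil$ and
$$
\mathcal H=\{h\in\mathbb R^d:\ \langle u_k,h\rangle=\theta_k\text{ for at least }s\text{ indices }k\}.
$$
Lemma 1 below shows that $|\mathcal H|<K$. Let
$$
\varepsilon=1/\log L,\qquad a=\varepsilon\sqrt L,\qquad b=\sqrt{2L}+2a,\qquad v=1+\varepsilon^{-2}.
$$
Draw $\omega\sim N(0,I_d)$. The vectors $Z'=Z+\omega/\varepsilon$ and $Z''=Z-\varepsilon\omega$ are independent. We can compute $Y_k'=\theta_k+\langle u_k,Z'\rangle$ and $Y_k''=\theta_k+\langle u_k,Z''\rangle$ from the data.

*The test.* Call $z$ a *candidate* if $|z|^2\le v(d+L)$ and $Y_k'=\langle u_k,z\rangle$ for at least $s$ indices. If candidates exist, let $\hat z$ be one of smallest norm, with ties broken by a fixed rule. Then $\hat h=\hat z-Z'$ belongs to $\mathcal H$. Call $k$ *protected* if $\hat z$ exists and
$$
|Y_k'-\langle u_k,\hat z\rangle|=|\theta_k-\langle u_k,\hat h\rangle|\le a .
$$
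Reject a protected channel if $|Y_k''|>b$, and any other channel if $|Y_k''|>a$.

*The good event.* The following statements hold with probability tending to one, uniformly in $\theta$.

First, by (F5) and a union bound,
$$
\big||Z'|^2-vd\big|\le vL,\qquad |\langle h,Z'\rangle|\le2\sqrt{vL}\,|h|\quad\text{for all }h\in\mathcal H.
$$
Consequently, $Z'$ is a candidate if there are at least $s$ null channels. Whenever $\hat z$ exists, $|\hat h|^2\le2vL+4\sqrt{vL}\,|\hat h|$, and so $|\hat h|\le5\sqrt{vL}$.

Call $k$ *exceptional* if $|\langle u_k,\hat h\rangle|>a$. If there are $j$ exceptional channels, summing the corresponding $u_k$ with suitable signs gives $ja\le|\hat h|\sqrt{j+j^2\delta}$. Hence $j\le100\varepsilon^{-4}$ for large $K$.

The exceptional set is independent of $Z''$, and $\sqrt{\log L}=o(a)$. We may therefore assume that $|\langle u_k,Z''\rangle|$ is at most $a$ for all exceptional channels. If there are fewer than $s$ null channels, we may assume the same for all of them. Finally, we may assume that it is at most $b$ for all channels.

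*Validity.* If there are fewer than $s$ null channels, each has $|Y_k''|\le a$. Otherwise $\hat z$ exists. A protected null channel then has $|Y_k''|\le b$. An unprotected null channel is exceptional, so it has $|Y_k''|\le a$. No null channel is rejected.

*Power.* Let $|\theta_k|>a+b$. Then $|Y_k''|>a$, so $k$ is rejected unless it is protected. If it is protected, then $|\langle u_k,\hat h\rangle|>b$, so it is exceptional and $|Y_k''|>b$. It is rejected in this case too. Since $a+b\sim\sqrt{2L}$, the proof is complete. $\square$

### S.3 Technical results

**Lemma 1.** *In the setting of Theorem 4(a), $|\mathcal H|<K$ for all large $K$ and every $\theta$.*

**Proof.** Say that $h$ *hits* $k$ if $\langle u_k,h\rangle=\theta_k$. We first show that any $j$ distinct points hit at most $jd$ indices twice or more.

Suppose they hit $p$ indices twice or more, and let $\mathbb F$ be the field generated by their $jd$ coordinates. If $h\ne h'$ both hit $k$, then $\langle g_k,h-h'\rangle=0$. This expresses one coordinate of $g_k$ through the others over $\mathbb F$. The field generated by $\mathbb F$ and all the $g_k$ thus has at most $jd+Kd-p$ generators. It contains $Kd$ algebraically independent numbers, so $p\le jd$.

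Now suppose that $\mathcal H$ contains $K$ distinct points, and let $t_k$ be the number of them that hit $k$. For an integer $2\le t\le K$, keep each point independently with probability $1/t$. An index with $t_k\ge t$ is hit at least twice by the retained points with probability bounded below by an absolute constant. Taking expectations in the first claim gives $\#\{k:t_k\ge t\}\le CKd/t$. Hence
$$
Ks\le\sum_kt_k=\sum_{t=1}^K\#\{k:t_k\ge t\}\le K+CKdL .
$$
This is impossible for large $K$, because $s\ge L^3$ and $dL=O(L^{5/2})$. $\square$
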